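# On the Minority Game: How Many Strategies Are Needed to Learn a Payoff?

Claude

*Autonomous unpublished manuscript*

*Challet and Zhang reported that minority game players can maximize a global payoff whose optimum lies far from $N/2$ winners. We determine when this is possible for large memory $M$, arbitrary nonnegative payoffs and real histories, with ties between strategies broken in a fixed order. If $N\gg2^M\log(NS)$, keeping the number of winners below $(1-\delta)N/2$ with a positive reward takes a number $S$ of strategies that is doubly exponential in $M$, and we find the sharp threshold for $\log S$. Next let $\delta<1/2$, and measure the reward paid in such rounds in units of the largest individual payoff. If $N\ge2^{8M}\log S$, its best time average over all payoffs and all initial conditions of size at most one is $\min(1,\log\log S/M)+o(1)$. For fixed $S$ and fixed $\rho=2^M/N$, the best time average has order $1/M$. The examples attaining these last two bounds use chosen initial conditions.*

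In the minority game [1], $N$ players repeatedly choose one of two sides, and the $w<N/2$ players on the smaller side win. Each player holds $S$ random tables, called strategies, that map the last $M$ winning sides to an action. He follows the table with the best record.

Challet and Zhang [2] gave each winner a reward $f(w)$ and asked whether the system maximizes the global payoff $F(w)=wf(w)$. For $f(w)=w(N/2-w)$, $N=101$, $M=6$ and $S=15$, they found $w$ peaked at the optimum $N/3$. They argued that an optimum far below $N/2$ requires $2^M\ll N\ll2^S$. This only asks $S$ to exceed about $M$.

The later work known to us is numerical or concerns particular payoffs. De Cara, Pla and Guinea [3] saw the attendance move against the incentive. Li, VanDeemen and Savit [4] found the fluctuations almost independent of $f$. The replica solution [5] treats the linear payoff. For the step and linear payoffs, a large crowd is known to push the records of the strategies back towards equality [6–8]. The closest result is that of Wawrzyniak and Wiślicki [8], who found, for the linear payoff and very large $N$, deviations of order $N$ occurring with frequency $2^{-M}$.

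Here we prove bounds that hold for all payoffs at once, and we construct games that attain them.

## I. Learning a payoff

Let $N$ be odd, $S\ge2$ and $P=2^M$. The sides are $\pm1$. A strategy is a vector $a\in\{\pm1\}^P$ whose components $a^u$ are indexed by the histories $u\in\{\pm1\}^M$. The $NS$ strategies are independent and uniform.

At round $t$ the history is $\mu_t=(b_{t-M},\dots,b_{t-1})$. Each player uses his strategy of highest virtual value, the lowest index winning ties. If $A_t$ is the sum of the actions, the winning side is $b_t=-\operatorname{sign}A_t$ and there are $w_t=(N-|A_t|)/2$ winners. Every strategy that predicted $b_t$ gains $f_t=f(w_t)$. Up to a common term and a factor $1/2$, the virtual value of $a$ is therefore $a\cdot X(t)$, where

$$X(t+1)=X(t)+b_tf_t\,e_{\mu_t}. \tag{1}$$

The usual start is $X(0)=0$. The payoff is any nonnegative function, normalized so that $\max f=1$.

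Fix $0<\delta<1$. We call a round *lopsided* if $|A_t|\ge\delta N$, that is, if $w_t\le(1-\delta)N/2$. A system that maximizes a payoff with its optimum in this region must be rewarded in lopsided rounds. We say that it *learns permanently* if, from some time on, every round is lopsided and has $f_t>0$. Partial learning is measured by the *yield*

$$Y_\delta=\limsup_{T\to\infty}\frac1T\sum_{t<T,\ t\text{ lopsided}}f_t .$$

Logarithms written $\log$ are in base 2. The letter $C$ denotes absolute constants, and $C_\delta$ depends only on $\delta$. "With high probability" refers to the draw of the strategies as $M\to\infty$. Put

$$I(x)=\tfrac12\left[(1+x)\log(1+x)+(1-x)\log(1-x)\right].$$

**Theorem 1.** *Fix $\eta>0$ and suppose that $N/(P\log(NS))\to\infty$. With high probability:*

*(i) if $\log S\le(1-\eta)I(\delta)P$, no payoff and no initial condition lead to permanent learning;*

*(ii) if $\log S\ge(1+\eta)I(\delta)P$, the payoff equal to $1$ in lopsided rounds and $1/2$ otherwise is learned permanently from $X(0)=0$.*

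**Theorem 2.** *Let $\delta<1/2$ and $N\ge P^8\log S$. Let $Y^*$ be the supremum of $Y_\delta$ over all payoffs, all initial histories and all $X(0)$ with $|X(0)|_\infty\le1$. Put $\lambda=1+\log\log S$ and $y=\min(1,\lambda/M)$. With high probability,*

$$\frac y8\le Y^*\le C_\delta\,y\qquad\text{and}\qquad|Y^*-y|\le C_\delta\frac{\log M}M .$$

**Theorem 3.** *Suppose that $N/M\to\infty$, and put $m=\min(M,\log(N/M))$. With high probability, for all payoffs, all initial conditions and all ways of breaking ties,*

$$Y_\delta\le\frac{CS^8}{\delta^4m}.$$

*If $S$ is fixed, $\delta<1/2$ and $N\ge M^7$, there are a payoff and an initial condition for which $Y_\delta=2/(M+2)$ with high probability.*

In the regime of Theorem 2, a best yield $\beta\in(0,1)$ thus corresponds to $\log\log S=(\beta+o(1))M$. Theorem 3 covers the usual limit of fixed $S$ and $\rho$, on both sides of the phase transition.

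Consider the payoff of [2]. After normalization it is $4x(1-x)$ with $x=|A|/N$, and the maximum of $F$ is about $8N/27$. The time average of $F$ is at most $(4\delta+Y_\delta)N/2$ for every $\delta$. So, at fixed $S$ and $\rho$, the system obtains a vanishing fraction of the maximal global payoff as $M\to\infty$.

For $w=N/3$ we have $\delta=1/3$ and $I(\delta)\simeq0.0817$. The threshold $2^{I(\delta)P}$ is about $38$ when $M=6$, and about $10^{25}$ when $M=10$. The asymptotic theorems do not apply to $N=101$, but these numbers suggest that the simulation of [2] succeeded because $M$ was small.

## II. Response of the crowd

Let $\varphi_u(X)$ be the mean of $a^u$, where $a$ is the best of $S$ random strategies for the values $a\cdot X$.

**Lemma 1.**

*(i) $\varphi_u$ has the sign of $X_u$ and vanishes if $X_u=0$. If $X$ has $n\ge1$ nonzero components, then $|\varphi_u|\ge|X_u|/(44n^2|X|_\infty)$.*

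*(ii) If $|X_v|\ge|X_u|$, then $|\varphi_v|\ge|\varphi_u|$.*

*(iii) $\sum_vI(\varphi_v)\le\log S$.*

*(iv) Suppose that $|X|_\infty\le2$ and that $|\varphi_u|\ge\delta/2$ for some $u$. Then for every $0<\kappa\le1$, at most $K/\kappa^2$ components have $|X_v|\ge\kappa$, where $K=\lceil C\delta^{-4}\log S\rceil$.*

Part (iii) is the converse in Shannon's rate-distortion theorem [9], with a player's strategies as the codebook. Parts (i) and (iv) are relatives of the influence estimates for biased halfspaces in [10].

*Proof.* By symmetry we take $X\ge0$. Let $V$ be the value of a uniform strategy. With respect to the uniform law, the best strategy has density $\psi(a\cdot X)$, where

$$\psi(x)=\sum_{s=1}^S\Pr(V<x)^{s-1}\Pr(V\le x)^{S-s}.$$

This function is nondecreasing, so exchanging $a^u$ and $a^v$ gives (ii). It is at most $S$, so the law of the best strategy has relative entropy at most $\log S$. Relative entropy with respect to a product law is superadditive over disjoint groups of components. This gives (iii).

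For (iv), put $j=\lceil2/\kappa\rceil$ and $r=\lceil(8j/\delta)^2\rceil$. Suppose that the indices $v\ne u$ with $X_v\ge\kappa$ contain $k\ge1$ disjoint groups of size $r$. By superadditivity and Pinsker's inequality, there is a group $G$ on which the law of $a$ is within $\sqrt{\ln S/(2k)}$ of uniform in total variation.

Partition $\{\pm1\}^G$ into $\binom r{\lfloor r/2\rfloor}\le2^r/\sqrt r$ increasing chains, and let $E$ consist of the top $j$ elements of every chain. Its uniform measure is at most $\delta/8$. When $a^u=1$ and $a^G\notin E$, change $a^u$ to $-1$ and move $a^G$ up its chain by $j$ places. This map is injective, and it changes $a\cdot X$ by at least $2j\kappa-4\ge0$. Hence

$$\varphi_u\le\Pr(a^G\in E)\le\delta/8+\sqrt{\ln S/(2k)}.$$

It follows that $k\le4\delta^{-2}\ln S$. For maximal $k$, the number of components with $X_v\ge\kappa$ is at most $(k+1)r$. This proves (iv).

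For (i), the case $X_u=0$ is clear, so let $X_u>0$. Let $W_s$ be the value of strategy $s$ without its component $u$, and let $\Delta$ be the gap between the two largest $W_s$. If the first of these two strategies has $a^u=1$, the player chooses $1$. He also does so if the second has $a^u=1$ and $\Delta<2X_u$. Therefore

$$\varphi_u\ge\tfrac12\Pr(\Delta<2X_u).$$

Let $z$ be the largest number with $\Pr(W_1\ge z)\ge1/S$. In the cube of the other $n-1$ nonzero components, the set $D=\{W_1>z\}$ has measure less than $1/S\le1/2$. By the edge-isoperimetric inequality, at least $|D|$ edges leave it. So at least $|D|/n$ of its points have $W_1\le z+2|X|_\infty$.

Write each $W_s$ as a nondecreasing function of a uniform variable $U_s\in[0,1]$. Inside the top interval $[1-1/S,1]$, a set of measure at least $1/(Sn)$ is then mapped into $[z,z+2|X|_\infty]$. Cut this last interval into $q\le2|X|_\infty/X_u$ pieces shorter than $2X_u$. Consider the event that exactly two of the $U_s$ lie in the top interval and that they are mapped into the same piece. By Cauchy–Schwarz, its probability is at least

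$$\binom S2\Big(1-\frac1S\Big)^{S-2}\frac1{qS^2n^2}\ge\frac1{4eqn^2}.$$

On this event $\Delta<2X_u$. Since $16e<44$, (i) follows. ∎

Put $\theta_k=k^{-1}\mathbb E\max_s(a_s^1+\dots+a_s^k)$. If $X$ has exactly $k$ nonzero components, all of the same modulus, then $|\varphi_u|=\theta_k$ on each of them. A strategy selected for one vector can be used as a candidate in the maximum for another. This gives

$$\theta_k\ge\theta_P\quad(k\le P),\qquad\frac1P\sum_v|\varphi_v(X)|\le\theta_P\quad\text{for all }X. \tag{2}$$

Moreover $\theta_k\ge1-2(1-2^{-k})^S$, so

$$\theta_k\ge\tfrac12\qquad\text{if }k\le\max(1,\tfrac12\log S). \tag{3}$$

**Lemma 2.** *With probability at least $1-8P(NS^2)^Pe^{-\varepsilon^2N/128}$, for every $X$ and every history $u$, the sum $A$ of the actions satisfies*

$$|A/N-\varphi_u(X)|\le\varepsilon. \tag{4}$$

*Proof.* The choices of $N$ given players are determined by the signs of $n=N\binom S2$ linear forms in $X\in\mathbb R^P$. These forms have at most $(2n+1)^P\le(NS^2)^P$ sign patterns. The class of events "the player chooses $1$ at $(X,u)$" therefore has shatter coefficient at most $P(NS^2)^P$.

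The Vapnik–Chervonenkis inequality [11, Theorem 12.5] bounds the probability that some empirical frequency deviates by more than $\varepsilon'$ by $8e^{-N\varepsilon'^2/32}$ times this coefficient. Take $\varepsilon'=\varepsilon/2$. ∎

## III. Permanent learning

We prove Theorem 1. Fix $\varepsilon>0$, small in terms of $\delta$ and $\eta$. Then (4) holds with high probability.

Suppose that the system learns permanently, and discard the initial rounds. By (4), every round has $|\varphi_{\mu_t}|\ge\delta-\varepsilon$, and $A_t$ has the sign of $X_{\mu_t}$. So each step moves $X_{\mu_t}$ towards zero, and possibly past it. In particular $X$ stays bounded.

The length of a step is at least the smallest positive value of $f$. Hence there is an $r$ such that any $r$ consecutive occurrences of a history are followed by both outcomes. Any history can be reached from any other in $M$ steps. Starting from the most frequent history in a long window, we deduce that there is an $L$ such that any $L$ consecutive rounds contain all histories.

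We claim that, at some round, the current history has a component of minimal modulus. Suppose not, and put $\nu(t)=\min_v|X_v(t)|$. A minimal component is never the one updated, so $\nu$ does not increase. A component that is minimal at time $t$ is visited within $L$ rounds, and by then it must have ceased to be minimal. So $\nu$ drops at least once in every $L$ rounds.

Among $2P+1$ consecutive drops, two are produced by the same component with the same sign. The difference of the two resulting values of $\nu$ is a nonzero sum of at most $(2P+1)L$ numbers $\pm f(w)$. There are finitely many such sums. Thus $\nu$ loses a fixed positive amount every $2P+1$ drops, which contradicts $\nu\ge0$.

At the round given by the claim, Lemma 1(ii) shows that $|\varphi_v|\ge\delta-\varepsilon$ for all $v$. Lemma 1(iii) then gives $\log S\ge P\,I(\delta-\varepsilon)$. This proves (i).

For (ii), choose $\delta'\in(\delta,1)$ with $I(\delta')<(1+\eta)I(\delta)$. A random strategy has $\sum_ua^u\ge\delta'P$ with probability $2^{-P(I(\delta')+o(1))}$. So a player owns such a strategy with probability tending to one, and $\theta_P\ge\delta'-o(1)\ge\delta+\varepsilon$.

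We check by induction that $X_u=0$ until $u$ first occurs, and that $X_u=\pm1/2$ afterwards. At the first occurrence $\varphi_u=0$, so the round is not lopsided and the reward is $1/2$. At later occurrences $|\varphi_u|\ge\theta_P$ by (2). The round is then lopsided, the reward is $1$, and $X_u$ changes sign. All but at most $P$ rounds are therefore lopsided. ∎

Once all histories have occurred in this example, $|A_t|/N$ stays within $\varepsilon$ of $\theta_P$, and $I(\theta_P)\le(\log S)/P$. If $\delta<1/2$, the maximum of $F$ is at $w=\lfloor(1-\delta)N/2\rfloor$. Just above the threshold, the system therefore does remain close to the optimum of its global payoff.

## IV. Partial learning

We prove Theorem 2. Since $N\ge P^8\log S$, inequality (4) holds with high probability for $\varepsilon=1/(100P^3)$.

### Upper bounds

The vector $X$ stays in $[-2,2]^P$. Indeed, if $1\le|X_{\mu_t}|\le2$, Lemma 1(i) gives $|\varphi_{\mu_t}|>\varepsilon$, and the step is towards zero. If $|X_{\mu_t}|<1$, one step cannot leave the interval. Consequently Lemma 1(iv) applies at every lopsided round.

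At such rounds $X$ has few large components. The rewards paid between two of them must then largely cancel in (1), which requires histories that are followed by both outcomes. In a window of $L$ consecutive rounds, let $n_u^\pm$ count the occurrences of $u$ followed by $\pm1$, and put

$$Q=\sum_u\min(n_u^+,n_u^-).$$

Appendix A proves the following bounds.

**Lemma 3.** *Let $M\ge3$ and $p=\lfloor M/3\rfloor$. For every binary sequence,*

$$2Q\le\frac{(L+M)\log(L+M)}{M+1}, \tag{5}$$

$$Q\le(1+L/p)\big(1+\log(2+L/p)\big). \tag{6}$$

Consider a window containing a lopsided round, and let $t_1$ and $t_2$ be the first and the last such rounds. At both times the $r$-th largest $|X_v|$ is at most $2\sqrt{K/r}$. The moduli of any $L$ components therefore sum to at most $4\sqrt{KL}$.

The distance travelled by a component equals the modulus of its net displacement, plus twice the smaller of its upward and downward distances. At most $L$ components move, so

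$$\sum_{t_1\le t\le t_2}f_t\le1+8\sqrt{KL}+2Q .$$

Cut time into windows of length $L=KM^2$ and use (5). We obtain

$$Y_\delta\le\frac{9+\log(2KM^2)}M\le\frac{\lambda+2\log M+C_\delta}M. \tag{7}$$

To remove the term $\log M$, we separate scales. For $\kappa=1/2,1/4,\dots$, say that a round has class $\kappa$ if the larger modulus of the updated component, before and after the step, lies in $(2\kappa,4\kappa]$. Its reward is then at most $8\kappa$. Put

$$g(x)=\operatorname{sign}(x)\,\big(\min(|x|,4\kappa)-\kappa\big)_+ .$$

In a round of class $\kappa$, at least a third of the step lies outside $[-\kappa,\kappa]$. So $g(X_{\mu_t})$ changes by at least $f_t/3$. In any round it changes by at most $6\kappa$, in the direction $b_t$. At times $t_1$ and $t_2$, Lemma 1(iv) gives $\sum_v|g(X_v)|\le3K/\kappa$.

Apply the preceding argument to $g(X)$. The lopsided rounds of class $\kappa$ in a window have total reward at most

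$$8\kappa+3\,(6K/\kappa+12\kappa Q).$$

Take $L=p\lceil K/\kappa^2\rceil$ and use (6). This class contributes at most $C\kappa\log(2K/\kappa^2)/M$ to the yield. The classes below $\kappa_0$ contribute at most $8\kappa_0$ together, so we may sum over $\kappa$:

$$Y_\delta\le C\log(2K)/M\le C_\delta\lambda/M. \tag{8}$$

Together with $Y_\delta\le1$, (7) and (8) give the upper bounds.

### A game that attains them

Fix $\delta<\delta'<\delta''<1/2$. Suppose first that $\theta_P\ge\delta'$. Take $X_u(0)=1/2$ for all $u$, and let $f$ be the indicator of lopsided rounds. Every round is then lopsided and reverses one component, so $Y_\delta=1$.

Now suppose that $\theta_P<\delta'$. Let $d$ be the largest integer in $[1,M]$ with $d2^{d-1}\le\max(1,\frac12\log S)$. Let $B$ be the set of histories that contain $M-d+1$ consecutive letters $-1$. Then $|B|\le d2^{d-1}$. Take

$$X_u(0)=\begin{cases}1/2&u\in B,\\ 1/(4P)&u\notin B,\end{cases}\qquad\quad f=\begin{cases}1&|A|\ge\delta''N,\\ 0&\text{otherwise.}\end{cases}$$

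The components outside $B$ can only separate strategies whose values on $B$ are equal. So, whatever the signs on $B$, we have $|\varphi_u|=\theta_{|B|}\ge1/2$ for $u\in B$, by (3). Outside $B$, the $\varphi_u$ have a common value. It is less than $\delta'$ by (2), and it is at least $1/(88P^3)>\varepsilon$ by Lemma 1(i).

The dynamics now follows from (4). In $B$ the round is lopsided, the reward is $1$, and $X_u$ changes sign. Outside $B$ the winning side is $-1$ and $X$ does not change.

After at most $M-d+1$ rounds outside $B$, the history enters $B$ with the run of $-1$'s at its right end. This run remains in the history for $d$ rounds, whatever the outcomes. Hence

$$Y_\delta\ge\frac d{M+1}.$$

If $d<M$, maximality gives $d+\log(d+1)>\lambda-2$. Then $d\ge\lambda/4$ and $d\ge\lambda-2-\log M$. In all cases $Y^*\ge y/8$ and $Y^*\ge y-(3+\log M)/M$. ∎

## V. Smaller populations

We prove Theorem 3. Lemma 2 is no longer available, and $X$ may be unbounded. Put $p=\lfloor m/8\rfloor$, and call a history *periodic* if it has a period at most $p$. We treat the two kinds of histories separately.

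### Non-periodic histories

The next lemma, proved in Appendix B, says that no choice of past virtual values can make a typical player lose systematically on fresh histories.

**Lemma 4.** *Let $\xi_j^s$, for $j\le n$ and $s\le S$, be independent uniform signs. Fix $g_j\in[1,2]$ and real numbers $c_j^s$. For $U\in\mathbb R^S$, put*

$$V_j^s=U^s+c_j^s+\sum_{l<j}g_l\xi_l^s .$$

*Let $Z$ be the maximum of $-\sum_j\xi_j^{s_j}$ over all $U$ and all sequences $(s_j)$ with $V_j^{s_j}\ge\max_sV_j^s-1$. Then $\mathbb EZ\le CS^2n^{3/4}$.*

Choose $n\le CS^8\delta^{-4}$ such that this bound is at most $\delta n/2$. Cut time into blocks of $p$ rounds. A non-periodic history occurs at most once in a block.

Round the rewards of a block up to multiples of $1/(2p^2)$. Within the block, this changes differences of virtual values by at most $1/p$. A *scenario* consists of:

- the first history, the $p$ outcomes and the $p$ rounded rewards;
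- $n$ rounds $t_1<\dots<t_n$ with non-periodic histories, whose rounded rewards lie in one interval $(\kappa,2\kappa]$, with $\kappa\in\{1/2,1/4,\dots\}$ and $\kappa\ge1/p$.

There are at most $2^M(8p^2+4)^p=e^{o(N)}$ scenarios.

Fix a scenario and a player, and measure virtual values in units of $\kappa$. The signs $\xi_j^s=b_{t_j}a_s^{\mu_{t_j}}$ are independent of each other and of the strategy components used in the other rounds of the block. Condition on the latter components, which determine the numbers $c_j^s$. The values at the start of the block are covered by the maximum over $U$, and the rounding by the slack of $1$.

Lemma 4 thus gives independent variables $Z_i\in[-n,n]$, one per player, with mean at most $\delta n/2$. If the scenario ever occurs with its $n$ chosen rounds lopsided, then

$$\sum_iZ_i\ge-\sum_jb_{t_j}A_{t_j}\ge\delta nN .$$

By Hoeffding's inequality, this has probability at most $e^{-\delta^2N/8}$. With high probability it happens for no scenario.

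In every block, the lopsided non-periodic rounds then have total reward at most $2+n\sum_\kappa2\kappa\le2+2n$. The first term covers the rewards below $2/p$. These rounds contribute at most $(2+2n)/p$ to $Y_\delta$.

### Periodic histories

Put $\Phi(X)=\mathbb E\max_sa_s\cdot X$, and let $\Phi_N(X)$ be the corresponding average over the $N$ players. We first show that, with high probability,

$$|\Phi_N(X)-\Phi(X)|\le\varepsilon|X|_1\quad\text{for all }X,\qquad\varepsilon=CS(M/N)^{1/4}. \tag{9}$$

We use Maurey's sampling argument. For $|X|_1=1$, let $X'$ be the average of $q=\lceil\sqrt{N/M}\,\rceil$ independent signed basis vectors with mean $X$. For every strategy $a$, the mean of $|a\cdot(X-X')|$ is at most $q^{-1/2}$. Replacing $X$ by $X'$ therefore changes each of $\Phi$ and $\Phi_N$ by at most $Sq^{-1/2}$ on average.

There are at most $(2P)^q$ possible vectors $X'$. By Hoeffding's inequality, with high probability $|\Phi_N-\Phi|\le\sqrt{4q(M+1)/N}$ on all of them. This proves (9).

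Consider a round with history $u$, and let $X^{(u)}$ be $X$ with its component $u$ set to zero. Evaluating the strategies in use on $X^{(u)}$ gives

$$\Phi_N(X)-X_uA_t/N\le\Phi_N(X^{(u)}).$$

Since $\Phi$ is convex and even in $X_u$, we also have $\Phi(X)\ge\Phi(X^{(u)})$. Hence (9) gives $X_uA_t/N\ge-2\varepsilon|X|_1$. In a lopsided round $t<T$ with $b_t=1$, it follows that

$$X_u\le R:=2\varepsilon\,(T+|X(0)|_1)/\delta .$$

Let $n_u^\pm$ now count outcomes in the first $T$ rounds. Up to and including the last such round, $X_u$ has travelled upwards by at most $n_u^-+R+1+|X_u(0)|$, and also by at most $n_u^+$. The same reasoning applies to $b_t=-1$. So the total reward of the lopsided rounds at $u$ is at most

$$2\min(n_u^+,n_u^-)+2R+2+2|X_u(0)|. \tag{10}$$

Call a round a *break* if its history is periodic and its outcome violates the least period. For periodic $u$, the minimum in (10) is at most the number of breaks at $u$. By the observation at the start of Appendix A, breaks are more than $M-2p$ rounds apart.

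There are fewer than $2^{p+1}$ periodic histories. Their contribution to $Y_\delta$ is therefore at most

$$\frac2{M-2p}+\frac{2^{p+3}\varepsilon}\delta\le\frac3M+\frac{CS\,2^{-m/8}}\delta .$$

Adding the two contributions proves the upper bound.

### Sharpness

Start from the history $u_0=(-1,\dots,-1)$. Let $X_{u_0}(0)=1/2$, let $X_u(0)=1/(4M)$ on the $M$ histories with a single $+1$, and let all other components vanish. Let $f$ be the indicator of lopsided rounds.

As in Section IV, $|\varphi_{u_0}|=\theta_1\ge1/2$. On the $M$ other histories, Lemma 1(i) and (iii) give $1/(CM^3)\le\varphi_u=o(1)$.

If the attendances follow these means, the game spends two rewarded lopsided rounds at $u_0$, with outcomes $-1$ and $+1$. It then spends $M$ unrewarded rounds with outcome $-1$, and returns to its initial state. Only $M+2$ pairs $(X,u)$ are involved. For $N\ge M^7$, Hoeffding's inequality gives the required accuracy on all of them with high probability. Hence $Y_\delta=2/(M+2)$. ∎

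## VI. Extensions of the model

The proof of the upper bound in Theorem 3 does not use the rule that produces $b_t$ and $f_t$. It holds for arbitrary sequences $b_t\in\{\pm1\}$ and $f_t\in[0,1]$, if lopsided is taken to mean $-b_tA_t\ge\delta N$. It therefore covers payoffs that change in time.

It also limits the exploitation of small brains by large ones, another question raised in [2]. Take the step payoff, with $S$ fixed and $M$, $N/M\to\infty$. Whatever other players join the game, and however they play, the average gain of the $N$ players of memory $M$ is at least $1/2-o(1)$ with high probability.

Suppose instead that the histories are drawn independently and uniformly, as in [12]. When (4) holds, Lemma 1(iii) shows that at most $\log S/I(\delta-\varepsilon)$ histories can give a lopsided round at any one time. The yield is then at most $C_\delta2^{-M}\log S$. The much larger value in Theorem 2 comes from the crowd's ability to steer the real history back to the few words on which it can coordinate.

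## VII. Conclusion

For fixed $S$ and $\rho$ and large memory, the minority game collects a vanishing reward far from $N/2$, measured in units of the largest individual payoff. In sufficiently large populations it can do better only with doubly exponentially many strategies, and the thresholds for permanent and for partial learning are both sharp.

Three questions remain open. We do not know whether the bounds of Theorems 2 and 3 can be attained from $X(0)=0$. We do not know whether the dependence on $S$ in Theorem 2 persists down to $N$ of order $2^M$. Finally, for lottery payoffs whose largest value far exceeds their value at the optimum of $F$, Theorem 1 applies, but the bounds on the yield give little information.

## Appendix A

We begin with an observation on periods. Suppose that a word of length at least $2p$ has a period $q\le p$, and that the next letter violates it: $b_t\ne b_{t-q}$. Then no word containing the positions $t-2p,\dots,t$ has a period $q'\le p$. Otherwise we would have

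$$b_t=b_{t-q'}=b_{t-q'-q}=b_{t-q}.$$

*Proof of (5).* This is a standard entropy argument. Write the $L+M$ letters involved on a circle, and read $M+1$ consecutive letters from a uniform starting point. Their entropy is at most $\log(L+M)$.

By stationarity, the entropy of the last letter given the other $M$ is the smallest of the $M+1$ terms in the chain rule. It is at least $2Q/(L+M)$, because the binary entropy of $x$ is at least $2\min(x,1-x)$. ∎

*Proof of (6).* Any rule that predicts $b_t$ from $\mu_t$ makes at least $Q$ errors in the window. We construct $p$ such rules, using the halving method [13].

Consider the $L+p-1$ starting times $\tau$ for which the rounds $\tau,\dots,\tau+p-1$ meet the window. For $0\le j<p$, predict $b_{\tau+j}$ from the word $z=(b_{\tau-2p},\dots,b_{\tau+j-1})$ as follows.

- If $z$ has a period at most $p$, continue its least period.
- Otherwise, predict the more frequent next letter among the starting times that give this same word $z$.

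For a given $\tau$, the first case produces at most one error, since by the observation the word has no short period afterwards. A word without a short period is shared by at most $2+L/p$ starting times, because these must be more than $p$ apart. Each error in the second case at least halves their number. So each $\tau$ produces at most $1+\log(2+L/p)$ errors.

For each $j$, the prediction is a function of the current history. Summing over $j$ gives $pQ\le(L+p)\big(1+\log(2+L/p)\big)$. ∎

## Appendix B

*Proof of Lemma 4.* Round $U$ down to an integer vector. Let $s_j'$ be the best strategy at step $j$ for the rounded values, the lowest index winning ties. For the original values, both $s_j$ and $s_j'$ are within $1$ of the maximum. So they can differ only if $|V_j^s-V_j^{s'}|\le1$ for some pair $s\ne s'$.

For such a pair, put $D_j=V_j^s-V_j^{s'}-(U^s-U^{s'})$, which does not depend on $U$. Let $H$ be the largest number of indices $j$ for which $D_j$ lies in one interval of length $2$. Then $H^2$ is at most the number of pairs $(j,l)$ with $|D_j-D_l|\le2$.

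The difference $D_j-D_l$ is a constant plus a sum of $2|j-l|$ independent signs with coefficients at least $1$. The Erdős–Littlewood–Offord theorem [14] says that a sum of $r$ such terms lies in a given open interval of length $2$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}$. Hence $\mathbb EH^2\le Cn^{3/2}$. Summing over the pairs of strategies, we see that replacing $s_j$ by $s_j'$ changes the maximum by at most $CS^2n^{3/4}$ in expectation.

It remains to treat integer $U$. The random part of $V_j^s-V_j^{s'}$ has modulus less than $4n$. So the rule giving $s_j'$ depends on $U$ only through the numbers $U^s-U^{s'}+c_j^s-c_j^{s'}$, truncated to $[-4n,4n]$.

As the integer $U^s-U^{s'}$ increases, each of these $n$ numbers changes at most $8n+1$ times. There are therefore at most $(10n^2)^{S^2}$ different rules, and this list does not depend on the signs.

For each rule, $s_j'$ depends only on the signs before step $j$. Thus $-\sum_j\xi_j^{s_j'}$ is a sum of $n$ independent uniform signs. The expected maximum over all rules is at most $\sqrt{2nS^2\ln(10n^2)}\le CSn^{3/4}$. ∎
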